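\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\def\R{{\bf R}}
\def\C{{\bf C}}
\def\ZZ{\mathbb{Z}}
\def\X{{\cal X}}
\def\M{{\cal M}}
\def\Seq{{\cal S}}
\def\Lrho{\rho^{-1}L_\infty(\R)}
\def\dist{\mathop{\rm dist}}
\def\Re{{\rm Re\,}}
\def\Im{{\rm Im\,}}

\title{On the critical growth for digital signals\\ with a single point spectrum degeneracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which unbounded digital signals have a spectrum that vanishes like
$\exp(-c|\omega-\widehat\omega|^{-q})$, $q>1$, at one point $\widehat\omega\in(-\pi,\pi]$.
A signal is called digital if it takes a Gaussian integer value on each interval $[n,n+1)$.
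The degeneracy is measured in the space of signals of growth $O(\exp(b|t|^{\beta}))$, where $\beta=(q-1)/(q+1)$.
We find an explicit constant $\kappa$ at which the answer changes. If $b<\kappa$, then the values of every such signal form a
quasi-polynomial. If $b>\kappa$, then there is a continuum of such signals, and their residues modulo any integer can be prescribed.
For $q=2$, the critical growth is $\exp(\frac34(c^2|t|)^{1/3})$. The case $b=\kappa$ is left open.
This is a sharp theorem of P\'olya--Carlson type in which a spectrum gap is replaced by a single point.
For several degeneracy points, the constants add up. Applications to quantization and to prediction from a finite window are given.
\end{abstract}

\section{Introduction}

Dokuchaev \cite{D24} introduced spectrum degeneracy at a point for unbounded signals from the weighted spaces $\Lrho$.
The class considered there for prediction consists of the signals that stay bounded in $\Lrho$, as $\nu\to0$, under the filters
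$\exp\bigl(c/((\omega-\widehat\omega)^2+\nu)\bigr)$. Related classes of square integrable signals and of bounded sequences
were studied in \cite{D17,D23}. These classes are large linear spaces, and their elements need not have a spectrum gap.

A signal produced by a digital device changes only at the ticks of a clock, and its values lie in a lattice.
It is natural to ask which signals of this kind feature a single point spectrum degeneracy, and how the answer depends on the growth
allowed by $\rho$. We have not found this question in the literature.

For a spectrum gap, the answer is classical. A finitely valued sequence with a gap is periodic, by the theorems of Szeg\H{o} \cite{Sz}
and Helson \cite{He}. The P\'olya--Carlson theorem \cite{Ca} covers unbounded sequences of integers: if the generating function converges in the
unit disc and continues analytically across an arc, then it is rational. Any subexponential growth is allowed here.
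For a signal processing treatment of band-limited signals with integer samples, see \cite{MO}.

For degeneracy at a point, the closest results concern stationary random sequences.
Borichev, Sodin, and Weiss \cite[Theorems 5 and 8]{BSW} proved that a stationary process with values in a uniformly discrete set has
almost surely periodic paths if its spectral measure has a deep enough exponential zero.
Borichev, Kononova, and Sodin \cite[Corollary 15]{BKS} proved that, for the spectral density $\exp(-|\theta|^{-q})$ with $q>1$, the
logarithm of the error of prediction from $n$ observations has the order $-n^{(q-1)/(q+1)}$. They suggested that potential theory
should give more precise estimates. The paths of a square integrable stationary process grow at most polynomially, and the proof of periodicity in
\cite{BSW} uses an invariant measure. Thus these results do not address an individual growing signal.

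We show that, unlike a gap, a single point forces arithmetic structure only up to a certain rate of growth, and we find this rate with
the exact constant (Theorem \ref{ThM}). Consider the filters from \cite{D24} with $\widehat\omega\in(-\pi,\pi]$, the weight
$\rho(t)=\exp(-b|t|^{1/3})$, and signals with Gaussian integer values and a unit clock. If $b<\frac34c^{2/3}$, then all degenerate signals are given by
quasi-polynomials. If $b>\frac34c^{2/3}$, then a degenerate signal can carry an arbitrary sequence of bits in its last binary digit.
The theorem covers all orders $q>1$, finitely many degeneracy points, and different growth constants for the past and the future.
The same threshold governs quantization with a degenerate error (Theorem \ref{ThQ}). It comes from the logarithmic asymptotics of an optimal
prediction error (Theorem \ref{ThP}).

Several known ideas are used. Predicting an integer with an error less than $1/2$ goes back to Szeg\H{o}; see \cite{BSW}.
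Our predictors are obtained by discretizing a measure from weighted potential theory, as in \cite{LL}. The measure is
a superposition of simpler ones, in the manner of Buyarov and Rakhmanov \cite{BR}. For growing signals, Szeg\H{o}'s argument gives
only countability. To identify the signals, we first obtain a recurrence with polynomial coefficients by the pigeonhole principle.
This route was used in another arithmetic problem by Perelli and Zannier \cite{PZ}; see also the holonomy bounds in \cite{CDT}.
Above the threshold, we round the values one at a time and correct the error, as in sigma-delta quantization \cite{Gu}.

\subsection*{Some notations}

We write $\ZZ[i]=\ZZ+i\ZZ$, $a_+=\max(a,0)$, and $\log^+a=(\log a)_+$. The Fourier transform is
$\widehat f(s)=\int_\R e^{-ist}f(t)\,dt$. Non-integer powers of complex numbers are principal unless stated otherwise.
The letter $C$ denotes positive constants that may change from line to line.

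\section{Digital signals with spectrum degeneracy}\label{SecD}

Let $q>1$ and $b_+,b_->0$ be given. Set
\[
\beta:=\frac{q-1}{q+1},\qquad
\phi(t):=\begin{cases} b_+t^{\beta},& t\ge0,\\ b_-|t|^{\beta},& t<0,\end{cases}
\qquad \rho(t):=e^{-\phi(t)} .
\]
The function $\phi$ is subadditive, so $\rho(t)\rho(s)\le\rho(t+s)$, as required in \cite{D24}. Let
\[
b:=\left(\frac{b_+^{-1/\beta}+b_-^{-1/\beta}}{2}\right)^{-\beta}.
\]
Then the interval $\{t:\phi(t)\le L\}$ has length $2(L/b)^{1/\beta}$. For an even weight, $b=b_+=b_-$.

The space $\Lrho$ consists of the signals $x:\R\to\C$ with $\|x\|_\rho:=\|\rho x\|_{L_\infty(\R)}<\infty$.
Let $\M$ be the algebra of functions $H(\omega)=\int e^{-i\omega s}h(ds)$, where $h$ is a complex measure with
$\|H\|_\M:=\int e^{\phi(-s)}|h|(ds)<\infty$. The filter with the transfer function $H\in\M$ is
\[
H[x](t):=\int x(t-s)\,h(ds).
\]
We have $\|H[x]\|_\rho\le\|H\|_\M\|x\|_\rho$ and $(H_1H_2)[x]=H_1[H_2[x]]$.

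Fix a finite non-empty set $\Omega_0\subset(-\pi,\pi]$ and numbers $c_\xi>0$, $\xi\in\Omega_0$. For $\nu\in(0,1)$, let
\[
G_{\xi,\nu}(\omega):=\exp\frac{c_\xi}{((\omega-\xi)^2+\nu)^{q/2}} .
\]
The function $G_{\xi,\nu}-1$ is analytic and $O((1+|\omega|)^{-q})$ in a strip around $\R$. Hence its kernel decays exponentially, and $G_{\xi,\nu}\in\M$.

\begin{definition}\label{defX}
Let $\X$ be the space of $x\in\Lrho$ such that
\[
\|x\|_\X:=\max_{\xi\in\Omega_0}\ \sup_{\nu\in(0,1)}\|G_{\xi,\nu}[x]\|_\rho<\infty .
\]
\end{definition}

This is the time domain form of the degeneracy in \cite[Definition 3.5]{D24}. For $q=2$ and $\Omega_0=\{\widehat\omega\}$, it is the
condition that defines the class $\X_{\widehat\omega}$ in \cite[Section 5.2]{D24}, where polynomial weights are used.
Only the time domain form is needed below.

\begin{definition}
A signal $x$ is clocked if $x(t)=u_n$ for $t\in[n,n+1)$, $n\in\ZZ$. We call $u=(u_n)$ its sequence of values.
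A clocked signal is digital if $u_n\in\ZZ[i]$ for all $n$.
\end{definition}

A sequence $u$ is a {\em quasi-polynomial} if there are an integer $M\ge1$ and complex polynomials $P_j$ such that
\begin{equation}\label{qp}
u_n=\sum_{j=0}^{M-1}P_j(n)e^{2\pi ijn/M},\qquad n\in\ZZ .
\end{equation}
Equivalently, $u$ is a polynomial on each residue class modulo $M$. There are only countably many quasi-polynomials with values in $\ZZ[i]$.

\section{The critical rate of growth}\label{SecM}

For $c>0$, let
\begin{equation}\label{kappa}
A(c):=\left(\frac{2c\,\Gamma\bigl(\frac{q+1}{2}\bigr)}{\sqrt\pi\,\Gamma\bigl(\frac q2\bigr)}\right)^{1/(q+1)},\qquad
\kappa(c):=\frac{q+1}{4(q-1)}A(c)^2,\qquad
\kappa:=\sum_{\xi\in\Omega_0}\kappa(c_\xi).
\end{equation}
If $q=2$, then $\beta=1/3$ and $\kappa(c)=\frac34c^{2/3}$. Let $\Omega:=\Omega_0+2\pi\ZZ$.

\begin{theorem}\label{ThM}
\begin{itemize}
\item[(i)] Let $b<\kappa$. A digital signal belongs to $\X$ if and only if its sequence of values has the form \eqref{qp},
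with $P_j=0$ whenever $2\pi j/M\in\Omega$.
\item[(ii)] Let $b>\kappa$. For every integer $M\ge2$ and every sequence $(r_n)_{n\in\ZZ}$ in $\ZZ[i]$, there is a digital signal in $\X$
with $u_n\equiv r_n \pmod M$ for all $n$. In particular, $\X$ contains a continuum of digital signals.
\end{itemize}
\end{theorem}

The polynomial weights of \cite{D24} lie below the threshold.

\begin{corollary}\label{CorP}
Replace $\rho$ in Definition \ref{defX} by $(1+|t|)^{-\alpha}$, where $\alpha\ge0$. Then the values of every digital signal in the resulting class form a
quasi-polynomial of degree at most $\alpha$. If $\alpha<1$, then the signal is periodic.
\end{corollary}

For real signals, the threshold depends on the position of the degeneracy point.

\begin{corollary}\label{CorR}
Let $\Omega_0=\{\widehat\omega\}$ and $c_{\widehat\omega}=c$. Set $\kappa_\R:=\kappa(c)$ if $\widehat\omega\in\{0,\pi\}$, and $\kappa_\R:=2\kappa(c)$ otherwise.
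If $b<\kappa_\R$, then the values of every real digital signal in $\X$ form a quasi-polynomial. If $b>\kappa_\R$, then $\X$ contains a continuum of real digital signals.
\end{corollary}

\begin{remark}
We always have $b<2^\beta b_-$. Thus, if $b_-\le2^{-\beta}\kappa$, then Theorem \ref{ThM}(i) applies however large $b_+$ is.
\end{remark}

\section{Applications to signal processing}\label{SecA}

\subsection{Quantization with a degenerate error}

The aim of noise shaping is to round a signal so that the spectrum of the error is small near chosen frequencies.
The next theorem shows how much growth must be allowed for the error in order to place it in $\X$. No growth condition is imposed on the input.

\begin{theorem}\label{ThQ}
\begin{itemize}
\item[(i)] If $b>\kappa$, then there is $C>0$ such that, for every clocked signal $x$, there is a digital signal $\widetilde x$ with
$\widetilde x-x\in\X$ and $\|\widetilde x-x\|_\X\le C$.
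\item[(ii)] If $b<\kappa$, then only countably many clocked signals $x$ with values in $\{0,1/2\}$ admit a digital signal $\widetilde x$ with $\widetilde x-x\in\X$.
\end{itemize}
\end{theorem}

\subsection{Predictors with a finite window}

Let $I_n:=\{k\in\ZZ:\phi(k)<\phi(n)\}$. For an even weight, $I_n=\{k:|k|<|n|\}$. Define
\[
\varepsilon_n:=\inf_\Phi\ \sup_x\ \bigl|u_n-\Phi(u|_{I_n})\bigr| .
\]
The supremum is over all clocked signals with $\|x\|_\X\le1$, digital or not. The infimum is over all maps $\Phi:\C^{I_n}\to\C$.

\begin{theorem}\label{ThP}
For all $b_\pm>0$,
\[
\log\varepsilon_n=\bigl(1-\kappa/b+o(1)\bigr)\phi(n)\quad\hbox{as}\quad|n|\to\infty .
\]
The same holds if only linear maps $\Phi$ are allowed. For an even weight, $\varepsilon_n=\exp\bigl((b-\kappa+o(1))|n|^\beta\bigr)$.
\end{theorem}

\section{Proofs}\label{SecProofs}

We first pass to sequences. We then construct trigonometric polynomials $p_N$ with two-sided estimates.
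The coefficients of $p_N$ give the predictors, and the residues of $1/p_N$ give the signals that are hardest to predict.

\subsection{Reduction to sequences}

Extend $c_\xi$ to $\xi\in\Omega$ periodically, and let
\[
Q_\nu(\zeta):=\sum_{\xi\in\Omega}\frac{c_\xi}{((\zeta-\xi)^2+\nu)^{q/2}},\qquad K_\nu:=e^{Q_\nu}.
\]
These functions are $2\pi$-periodic and analytic outside the rays $\{\xi+iy:|y|\ge\sqrt\nu\}$, $\xi\in\Omega$. Hence the Fourier
coefficients of $K_\nu$ and $1/K_\nu$ decay exponentially, and both functions are in $\M$.

A periodic function $H(\omega)=\sum_jh_je^{-ij\omega}$ from $\M$ maps the clocked signal with values $u$ to the clocked signal with values
$H[u]_n:=\sum_jh_ju_{n-j}$. Put $\|u\|_\rho:=\sup_n\rho(n)|u_n|$; this is equivalent to the norm $\|x\|_\rho$ of the clocked signal.
Let $\Seq$ be the space of sequences with $\|u\|_\rho<\infty$ and
\[
\|u\|_\Seq:=\sup_{\nu\in(0,1)}\|K_\nu[u]\|_\rho<\infty .
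\]
Let $(\sigma u)_n:=u_{n+1}$. Since $1/K_{1/2}\in\M$ and $\phi$ is subadditive,
\begin{equation}\label{shift}
\|u\|_\rho\le C\|u\|_\Seq,\qquad \|\sigma^su\|_\Seq\le e^{\phi(s)}\|u\|_\Seq,\quad s\in\ZZ .
\end{equation}
The filter $K_\nu$ maps the sequence $n^le^{in\theta}$ to $(-i\partial_\theta)^l\bigl(K_\nu(\theta)e^{in\theta}\bigr)$. For $\theta\notin\Omega$, each derivative of $K_\nu$ at $\theta$
is bounded uniformly in $\nu$. Therefore,
\begin{equation}\label{tones}
(n^le^{in\theta})_{n\in\ZZ}\in\Seq\quad\hbox{for}\quad\theta\in\R\setminus\Omega,\quad l=0,1,2,\dots
\end{equation}

\begin{lemma}\label{LemS}
For a clocked signal $x\in\Lrho$ with values $u$, we have $C^{-1}\|u\|_\Seq\le\|x\|_\X\le C\|u\|_\Seq$. In particular, $x\in\X$ if and only if $u\in\Seq$.
\end{lemma}

{\em Proof of Lemma \ref{LemS}.} Fix $\gamma\in(1,1/\beta)$. Call a family of functions $H_\nu$ {\em tame} if
$\|H_\nu^{(k)}\|_{L_1(\R)}\le C^{k+1}(k!)^\gamma$ for all $k\ge0$ and all $\nu$. Integrating by parts $k$ times and optimizing over $k$, we see that the
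kernels of a tame family are bounded by $C\exp(-|t|^{1/\gamma}/C)$. Hence a tame family is bounded in $\M$.

By a cutoff we mean a compactly supported function $\chi$ with $\sup|\chi^{(k)}|\le C^{k+1}(k!)^\gamma$ for all $k$. Since $\gamma>1$, partitions of unity by cutoffs
exist \cite[Sections 1.3--1.4]{Ho}. If $H_\nu$ are analytic and uniformly bounded in a fixed complex neighbourhood of the support of $\chi$, then
$\chi H_\nu$ is tame, by the Cauchy estimates and the Leibniz rule. This applies to $H_\nu=(G_{\xi,\nu}/K_\nu)^{\pm1}$ if the support contains no point of $\Omega\setminus\{\xi\}$.

For $\xi\in\Omega_0$, take such a cutoff $\chi$ equal to $1$ near $\xi$, and write
\[
G_{\xi,\nu}=(1-\chi)+(1-\chi)(G_{\xi,\nu}-1)+\frac{\chi G_{\xi,\nu}}{K_\nu}\,K_\nu .
\]
The second term is tame too. Indeed, $G_{\xi,\nu}-1$ is analytic and $O((1+|\zeta|)^{-q})$, uniformly in $\nu$, within a fixed distance of the support of $1-\chi$.
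Together with \eqref{shift}, this gives $\|x\|_\X\le C\|u\|_\Seq$.

For the converse, choose $\delta\in(0,\pi)$ such that $(-\pi,\pi+\delta)\cap\Omega=\Omega_0$. Take a cutoff $\chi$ supported in this interval with
$\sum_j\chi(\omega+2\pi j)\equiv1$. Its inverse Fourier transform $\check\chi$ equals $1$ at $0$ and vanishes at the other integers.
The Fourier transform $\Pi(\omega)=(1-e^{-i\omega})/(i\omega)$ of the indicator of $[0,1)$ has no zeros in $(-2\pi,2\pi)$.
Write $\chi=\sum_{\xi\in\Omega_0}\chi_\xi$, where the support of the cutoff $\chi_\xi$ lies in that of $\chi$ and avoids $\Omega\setminus\{\xi\}$. Then
\[
\sum_nK_\nu[u]_n\,\check\chi(t-n)=\Bigl(\frac{\chi K_\nu}{\Pi}\Bigr)[x](t)
=\sum_{\xi\in\Omega_0}\Bigl(\frac{\chi_\xi K_\nu}{\Pi\,G_{\xi,\nu}}\Bigr)\bigl[G_{\xi,\nu}[x]\bigr](t).
\]
This is a continuous function of $t$. The fractions in the last sum are tame, so it is bounded by $C\|x\|_\X/\rho(t)$. Taking $t\in\ZZ$, we obtain
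$\|u\|_\Seq\le C\|x\|_\X$. $\Box$

\subsection{The polynomials}

Let $c>0$ and $A=A(c)$. Consider the probability measure $\mu(dr):=(q+1)A^{q+1}r^{-q-2}dr$ on $[A,\infty)$.
Let $h_r(t):=\sqrt{(r^2-t^2)_+}$. Let $\psi_r(t):=|t|/\sqrt{t^2-r^2}$ for $|t|>r$, and $\psi_r(t):=0$ otherwise. Define
\[
v(t):=\int h_r(t)\,\mu(dr),\qquad\psi(t):=\int\psi_r(t)\,\mu(dr).
\]

\begin{lemma}\label{LemV}
\begin{itemize}
\item[(i)] The function $v$ is continuous, $\int_\R v(t)\,dt=2\pi\kappa(c)$, and
\begin{equation}\label{vb}
c\,\max(|t|,A)^{-q}\le v(t)\le\min\bigl(c|t|^{-q},v(0)\bigr).
\end{equation}
\item[(ii)] The function $\psi$ is bounded and non-negative, $\psi=0$ on $[-A,A]$, and $0\le\psi(t)-1\le Ct^{-2}$ for large $|t|$.
\item[(iii)] The Fourier transform of $\psi-1$ is $-|s|\,\widehat v(s)$.
\end{itemize}
\end{lemma}

{\em Proof of Lemma \ref{LemV}.} The substitution $r=|t|s^{-1/2}$ and \eqref{kappa} give
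\[
(q+1)A^{q+1}\int_{|t|}^\infty\sqrt{r^2-t^2}\,r^{-q-2}dr=\frac{q+1}{2}A^{q+1}B\Bigl(\frac32,\frac q2\Bigr)|t|^{-q}=c|t|^{-q}.
\]
Hence $v(t)\le c|t|^{-q}$, with equality for $|t|\ge A$. Also, $v$ is continuous and non-increasing in $|t|$. This proves \eqref{vb}. Further,
$\int v=\frac\pi2\int r^2\mu(dr)=\frac{\pi(q+1)}{2(q-1)}A^2=2\pi\kappa(c)$. This proves (i).

Since $\int_0^{|t|}\psi_r(t)\,dr=\pi|t|/2$, the function $\psi$ is locally bounded. For the same reason, the range $r>|t|/2$ contributes $O(|t|^{-q-1})=o(t^{-2})$ to
$\psi(t)-1=\int(\psi_r(t)-1)\mu(dr)$. For $r\le|t|/2$, we have $r^2/(2t^2)\le\psi_r(t)-1\le r^2/t^2$. Since $0<\int r^2\mu(dr)<\infty$, (ii) follows.

In the upper half-plane, let $f(z):=-i(\sqrt{z^2-r^2}-z)$, with the branch for which $f(z)\to0$ at infinity. Then $\Re f$ is the Poisson integral of $h_r$.
Hence the function
\[
t\mapsto\partial_y\Re f(t+iy)=\Re\frac{z}{\sqrt{z^2-r^2}}-1,\qquad z=t+iy,
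\]
has the Fourier transform $-|s|e^{-y|s|}\widehat h_r(s)$. As $y\to0+$, this function tends to $\psi_r-1$ in $L_1(\R)$, by dominated convergence.
Thus $\psi_r-1$ has the transform $-|s|\widehat h_r(s)$. Since $\|\psi_r-1\|_{L_1(\R)}=4r$, we may integrate with respect to $\mu$. This proves (iii). $\Box$

\medskip
Fix a parameter $\tau>0$. For $\xi\in\Omega$, let $A_\xi$, $v_\xi$, and $\psi_\xi$ be the objects above for $c=\tau c_\xi$. Let
$\kappa_\tau:=\sum_{\xi\in\Omega_0}\kappa(\tau c_\xi)=\tau^{2/(q+1)}\kappa$. For a large integer $N$, set
\[
\lambda:=N^{1/(q+1)},\qquad\hbox{so that}\quad N^\beta=\lambda^{q-1},\quad N^{\beta-1}=\lambda^{-2}.
\]
We call the intervals $(\xi-A_\xi/\lambda,\,\xi+A_\xi/\lambda)$, $\xi\in\Omega$, the gaps. Let $E_N$ be the complement of their union in $\R$, and let
\[
V_N(\theta):=\lambda^q\sum_{\xi\in\Omega}v_\xi(\lambda(\theta-\xi)).
\]

\begin{lemma}\label{LemP}
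For large $N$, there are trigonometric polynomials $p_N(\zeta)=\sum_{|j|\le N}p_{N,j}e^{-ij\zeta}$, with $|p_{N,\pm N}|=1$ and with all zeros in $E_N$,
such that the following holds. For each fixed $Y>0$,
\begin{equation}\label{pN}
\Bigl|\log|p_N(\zeta)|-V_N(\theta)-N|y|+\kappa_\tau N^\beta\Bigr|\le o(1)\bigl(V_N(\theta)+N^\beta\bigr)+2\log^+\frac1{\dist(\zeta,E_N)}
\end{equation}
as $N\to\infty$, uniformly over $\zeta=\theta+iy\notin E_N$ with $|y|\le YN^{\beta-1}$.
\end{lemma}

{\em Proof of Lemma \ref{LemP}.} {\em Step 1: a density of zeros.} Let
\[
D^0(t):=\frac N\pi\Bigl(1+\sum_{\xi\in\Omega}\bigl[\psi_\xi(\lambda(t-\xi))-1\bigr]\Bigr).
\]
By Lemma \ref{LemV}(iii), the integral of $D^0$ over a period is $2N$, and its $k$th Fourier coefficient is $-|k|/\pi$ times that of $V_N$ for $k\ne0$.
Convolution over a period with $\log|2\sin(t/2)|$ annihilates constants and multiplies the $k$th coefficient by $-\pi/|k|$.
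By Lemma \ref{LemV}(i), the mean value of $V_N$ is $\kappa_\tau N^\beta$. Hence
\[
\int_0^{2\pi}\log\Bigl|2\sin\frac{\theta-t}2\Bigr|\,D^0(t)\,dt=V_N(\theta)-\kappa_\tau N^\beta,\qquad\theta\in\R .
\]

In the sum defining $D^0(t)$, leave out a term with $\xi$ nearest to $t$. By Lemma \ref{LemV}(ii), the other terms are non-negative for large $N$, and their sum is $O(\lambda^{-2})$.
Thus $D^0\ge0$ everywhere, and $D^0\le CN^\beta$ on the gaps. Translate the mass in each gap to the right by the length of that gap.
This gives a periodic density $D\ge0$ that vanishes outside $E_N$, has mass $2N$ per period, and satisfies
\begin{equation}\label{DR}
|D(t)-N/\pi|\le CNR(t),\qquad R(t):=\sum_{\xi\in\Omega}\frac1{1+\lambda^2(t-\xi)^2}.
\end{equation}
Let
\[
U(\zeta):=\int_0^{2\pi}\log\Bigl|2\sin\frac{\zeta-t}2\Bigr|\,D(t)\,dt .
\]
The difference $D-D^0$ is $O(N^\beta)$ and is supported on a set of measure $O(1/\lambda)$ per period. Therefore,
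\begin{equation}\label{Ureal}
U(\theta)=V_N(\theta)-\kappa_\tau N^\beta+O(N^\beta\lambda^{-1}\log\lambda),\qquad\theta\in\R .
\end{equation}

{\em Step 2: leaving the real line.} The function $U(\theta+iy)$ is continuous and even in $y$. For $y>0$,
\[
\partial_yU(\theta+iy)=\int_\R\frac{y\,D(t)\,dt}{y^2+(\theta-t)^2}.
\]
The Poisson integral of $(1+\lambda^2t^2)^{-1}$ equals $(1+\lambda y)/((1+\lambda y)^2+\lambda^2\theta^2)$. This is at most $2/(1+\lambda^2\theta^2)$ if $\lambda y\le1$.
Hence, by \eqref{DR},
\begin{equation}\label{Ucomp}
U(\theta+iy)=U(\theta)+N|y|+O\bigl(N^\beta R(\theta)\bigr),\qquad|y|\le YN^{\beta-1}.
\end{equation}
If $\dist(\theta,\Omega)\ge\lambda^{-1+1/(2q)}$, then $R(\theta)=O(\lambda^{-1/q})$. Otherwise, $R(\theta)=O(1)$, and \eqref{vb} gives
$V_N(\theta)\ge C^{-1}\lambda^{1/2}N^\beta$. In both cases, the error in \eqref{Ucomp} is $o(1)(V_N(\theta)+N^\beta)$.

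{\em Step 3: discretization.} Divide $[0,2\pi]$ into $2N$ intervals of $D$-mass one, and choose a point $t_j\in E_N$ in the $j$th interval. Let
\[
p_N(\zeta):=\prod_{j=1}^{2N}2\sin\frac{\zeta-t_j}2 .
\]
This polynomial has the required form. Let $\zeta\notin E_N$, $|y|\le1$, and $\Delta:=\min(1,\dist(\zeta,E_N))$.
We have $|2\sin((\zeta-t)/2)|\le3$ for all real $t$, and $|2\sin((\zeta-t)/2)|\ge\Delta/2$ for $t\in E_N$. The function
\[
F(t):=\log\max\Bigl(\Bigl|2\sin\frac{\zeta-t}2\Bigr|,\frac\Delta2\Bigr)
\]
is monotone on each of two complementary arcs of the circle, so its variation over a period is at most $2\log(6/\Delta)$. Hence
\[
\bigl|\log|p_N(\zeta)|-U(\zeta)\bigr|=\Bigl|\sum_jF(t_j)-\int_0^{2\pi}F(t)D(t)\,dt\Bigr|\le2\log(6/\Delta).
\]
Together with \eqref{Ureal} and \eqref{Ucomp}, this gives \eqref{pN}. $\Box$

\subsection{Two estimates for a finite window}

Let $|n|$ be large, and let $[t_-,t_+]:=\{t:\phi(t)\le\phi(n)\}$. This interval has $n$ as an endpoint, and its half-length is $T:=(\phi(n)/b)^{1/\beta}$.
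For an integer $N$ with $|N-T|\le1$, let $m:=n-N\,{\rm sign}\,n$. One endpoint of the window $[m-N,m+N]$ is $n$. The other is within distance $2$ of the
other endpoint of $[t_-,t_+]$. Also, $m=O(N)$ and $bN^\beta=\phi(n)+o(1)$.

For $t_0\ne0$ and all $t$, we have $|\phi(t)-\phi(t_0)|\le C|t_0|^{\beta-1}|t-t_0|$; by homogeneity, it is enough to check this for $t_0=\pm1$.
We apply it with $t_0=t_\pm$, noting that $|t_\pm|$ are comparable with $N$. It follows that there is $\Lambda>0$, depending only on $q$ and $b_\pm$, such that, for large $|n|$,
\begin{equation}\label{win}
|\phi(m+j)-\phi(n)|\le\Lambda N^{\beta-1}\bigl||j|-N\bigr|+1,\qquad j\in\ZZ .
\end{equation}

For a sequence $u$ and an integer $l\ge0$, denote by $u^{[l]}$ the sequence $(k^lu_k)_{k\in\ZZ}$, with $u^{[0]}=u$.

\begin{lemma}\label{LemU}
Let $\kappa'<\kappa$. For large $|n|$, there are linear functionals $\ell_n(u)=u_n-\sum_{k\in I_n}d_{n,k}u_k$ with the following property.
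For each $l\ge0$, there is $n_l$ such that
\[
|\ell_n(u^{[l]})|\le\|u\|_\Seq\exp\bigl((1-\kappa'/b)\phi(n)\bigr),\qquad u\in\Seq,\quad|n|\ge n_l .
\]
\end{lemma}

{\em Proof of Lemma \ref{LemU}.} Choose $\tau<1$ with $\kappa_\tau>\kappa'$, and take $N:=\lceil T\rceil-1$. Since $N<T$, all integers of the window other than $n$ belong to $I_n$. Thus
\[
\ell_n(u):=\frac1{p_{N,m-n}}\sum_{|j|\le N}p_{N,j}u_{m-j}
\]
has the required form. Here $|p_{N,m-n}|=1$.

Fix $\tau'\in(\tau,1)$. There is $\nu_0>0$ such that $v_\xi(t)\le\tau'c_\xi(t^2+\nu_0)^{-q/2}$ for all $t$ and $\xi$. Indeed, choose $a>0$ with
$\tau(1+1/a)^{q/2}\le\tau'$. For $t^2\ge a\nu_0$, the inequality follows from $v_\xi(t)\le\tau c_\xi|t|^{-q}$. For $t^2<a\nu_0$, it follows from $v_\xi(t)\le v_\xi(0)$ if $\nu_0$ is small.

Take $\nu:=\nu_0\lambda^{-2}$. Then $V_N\le\tau'Q_\nu$ on $\R$. If $h\in\C$ and $h=O(\lambda^{-2})$, then $h=o(\sqrt\nu)$. Hence
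$(t+h)^2+\nu=(1+o(1))(t^2+\nu)$ uniformly in $t\in\R$, and so $Q_\nu(\theta+h)=(1+o(1))Q_\nu(\theta)$ uniformly in $\theta\in\R$.

Let $\zeta=\theta+iy$ with $2/N\le|y|\le2\Lambda N^{\beta-1}$. By \eqref{pN}, on the disc of radius $1/N$ centered at $\zeta$,
\[
\log|p_N|\le(\tau'+o(1))Q_\nu(\theta)+N|y|-(\kappa_\tau-o(1))N^\beta .
\]
Fix $l$, and let $f:=p_N^{(l)}/K_\nu$. The Cauchy estimate costs a factor $l!\,N^l=\exp(o(N^\beta))$. Since $\tau'<1$, we obtain
\[
|f(\zeta)|\le\exp\bigl(N|y|-(\kappa_\tau-o(1))N^\beta\bigr).
\]
The function $f(\zeta)=\sum_jf_je^{-ij\zeta}$ is analytic for $|\Im\zeta|<\sqrt\nu$. We compute $f_j$ by integrating over a line $\Im\zeta=y$ with $jy\ge0$.
We take $|y|=2/N$ for $|j|\le N$, and $|y|=2\Lambda N^{\beta-1}$ for $|j|>N$. This gives
\[
|f_j|\le\exp\bigl(-(\kappa_\tau-o(1))N^\beta-2\Lambda N^{\beta-1}(|j|-N)_+\bigr),\qquad j\in\ZZ .
\]
We have $p_N^{(l)}[u]=f[K_\nu[u]]$. Using $\phi(m-j)\le\phi(n)$ for $|j|\le N$, and \eqref{win} for $|j|>N$, we get
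\[
\Bigl|\sum_{|j|\le N}j^lp_{N,j}u_{m-j}\Bigr|\le\|u\|_\Seq\sum_j|f_j|e^{\phi(m-j)}\le\|u\|_\Seq\exp\bigl(\phi(n)-(\kappa_\tau-o(1))N^\beta\bigr).
\]
Finally, expand $(m-j)^l$ in powers of $j$ and apply this bound to each power. Since $m=O(N)$, the same bound holds for $|\ell_n(u^{[l]})|$.
The term $o(1)$ does not depend on $u$, and $\kappa_\tau>\kappa'$. The lemma follows. $\Box$

\begin{lemma}\label{LemL}
Let $\kappa'>\kappa$. For each $n\in\ZZ$, there is $w^{(n)}\in\Seq$ such that $w^{(n)}_n=1$ and $w^{(n)}_k=0$ for all $k\ne n$ with $\phi(k)\le\phi(n)$.
These sequences can be chosen so that, for large $|n|$,
\[
\|w^{(n)}\|_\Seq\le\exp\bigl((\kappa'/b-1)\phi(n)\bigr).
\]
\end{lemma}

{\em Proof of Lemma \ref{LemL}.} By \eqref{tones} and the Vandermonde determinant, any finite set of values can be interpolated by an element of $\Seq$. So it is enough to treat large $|n|$.
Choose $\tau>1$ with $\kappa_\tau<\kappa'$, and take $N:=\lfloor T\rfloor+1$. Since $N>T$, every integer $k\ne n$ with $\phi(k)\le\phi(n)$ satisfies $|k-m|<N$.

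We work on the cylinder $\C/2\pi\ZZ$. For $0<y\le\Lambda N^{\beta-1}$, let $\Gamma_y$ be the positively oriented boundary of the union of rectangles
\[
\{\zeta:\ \dist(\Re\zeta,E_N)\le1/N,\ |\Im\zeta|\le y\}.
\]
Define
\[
g_j:=\frac1{2\pi}\int_{\Gamma_y}\frac{e^{ij\zeta}}{p_N(\zeta)}\,d\zeta,\qquad j\in\ZZ .
\]
This is a finite sum of residues at real points. Hence it does not depend on $y$ and grows at most polynomially in $j$.
All zeros of $p_N$ lie inside $\Gamma_y$, so we may replace $\Gamma_y$ by the two circles $\Im\zeta=\pm Y$ and let $Y\to\infty$.
On these circles, $p_N(\zeta)\sim p_{N,\pm N}e^{\mp iN\zeta}$. It follows that $g_j=0$ for $|j|<N$ and $|g_{\pm N}|=1$.
Thus $w^{(n)}_k:=g_{k-m}/g_{n-m}$ takes the required values. It remains to estimate its norm.

For every $\nu\in(0,1)$,
\[
K_\nu[g]_j=\frac1{2\pi}\int_{\Gamma_y}\frac{K_\nu(\zeta)e^{ij\zeta}}{p_N(\zeta)}\,d\zeta .
\]
For $y<\sqrt\nu$, this follows by integrating the Fourier series of $K_\nu$ term by term. For the other $y$, it follows from Cauchy's theorem, since the rectangles do not meet
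the lines $\Re\zeta\in\Omega$.

In what follows, the terms $o(1)$ are uniform in $\nu$, $y$, and $j$. Let $\zeta\in\Gamma_y$ and $\theta=\Re\zeta$. For all $\xi\in\Omega$, we have
$|\theta-\xi|\ge A_\xi/\lambda-1/N$, while $y=O(\lambda^{-2})$. Hence
\[
|(\zeta-\xi)^2+\nu|\ge(\theta-\xi)^2-y^2\ge(1-o(1))\max(|\theta-\xi|,A_\xi/\lambda)^2 .
\]
By the lower bound in \eqref{vb}, $|Q_\nu(\zeta)|\le(1+o(1))V_N(\theta)/\tau$. Let $\eta:=(1-1/\tau)/2>0$.
Since $\dist(\zeta,E_N)\ge\min(y,1/N)$, estimate \eqref{pN} gives
\[
\log\Bigl|\frac{K_\nu(\zeta)}{p_N(\zeta)}\Bigr|\le-\eta V_N(\theta)-N|\Im\zeta|+(\kappa_\tau+o(1))N^\beta+2\log\frac1y .
\]
On the horizontal sides, $|\Im\zeta|=y$. On the vertical sides, $V_N(\theta)\ge C^{-1}\lambda^q$ and $Ny\le\Lambda\lambda^{q-1}$, so $\eta V_N(\theta)\ge Ny$ for large $N$.
The length of $\Gamma_y$ is bounded. Therefore,
\begin{equation}\label{Kg}
|K_\nu[g]_j|\le y^{-2}\exp\bigl((|j|-N)y+(\kappa_\tau+o(1))N^\beta\bigr).
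\end{equation}

For $|j|\le N$, take $y=\Lambda N^{\beta-1}$. Then \eqref{win} and \eqref{Kg} give
\begin{equation}\label{Kg2}
\rho(m+j)\,|K_\nu[g]_j|\le\exp\bigl(-\phi(n)+(\kappa_\tau+o(1))N^\beta\bigr).
\end{equation}
For $|j|>N$, take $y=1/|j|$. In this case, $\phi(m+j)\ge\phi(n)$, and $|j|\le|m+j|+|m|\le C\phi(m+j)^{1/\beta}$. The function $s^{2/\beta}e^{-s}$ decreases for large $s$, so
$j^2\rho(m+j)\le C\phi(n)^{2/\beta}e^{-\phi(n)}$. Hence \eqref{Kg2} holds for these $j$ as well. Taking the supremum over $j$ and $\nu$ completes the proof. $\Box$

\subsection{Proofs of the theorems}

{\em Proof of Theorem \ref{ThP}.} By Lemma \ref{LemS}, we may use the norm of $\Seq$. Lemma \ref{LemU} with $l=0$ gives the upper bound, with a linear predictor.
For the lower bound, the two sequences $\pm w^{(n)}/\|w^{(n)}\|_\Seq$ from Lemma \ref{LemL} both vanish on $I_n$. Hence every $\Phi$ has an error of at least
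$1/\|w^{(n)}\|_\Seq$ on one of them. It remains to let $\kappa'\to\kappa$ in both lemmas. $\Box$

\medskip
{\em Proof of Theorem \ref{ThM}(i).} The ``if'' part follows from \eqref{tones} and Lemma \ref{LemS}. Conversely, let $u\in\Seq$ take values in $\ZZ[i]$.

{\em Step 1: a recurrence with polynomial coefficients.} Choose $\kappa'\in(b,\kappa)$, and let $\ell_n$ be as in Lemma \ref{LemU}. Set
\[
\delta:=\frac{\kappa'}b-1>0,\qquad B:=b_++2,\qquad C_0:=6\Bigl(B+\frac B\delta\Bigr)\Bigl(\frac B{\delta b}\Bigr)^{1/\beta}.
\]
Fix an integer $J>C_0$. Let $L$ be large, depending on $J$ and $u$. Consider all arrays $a=(a_{s,l})$ of integers from $[0,e^L]$, indexed by the integers $0\le s\le L^{1/\beta}$ and $0\le l<J$.
There are at least $\exp(JL^{1+1/\beta})$ such arrays. Each of them defines a sequence
\[
z^a_n:=\sum_{s,l}a_{s,l}\,n^lu_{n+s}\in\ZZ[i],\qquad n\in\ZZ .
\]
The number of terms in this sum is $e^{o(L)}$, and $\phi(s)\le b_+L$ in each term.

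Let $W:=\{n\in\ZZ:\phi(n)\le BL/\delta\}$. Apply Lemma \ref{LemU} to the sequences $\sigma^su$ and use \eqref{shift}. For large $L$, we get
\begin{equation}\label{half}
|\ell_n(z^a)|\le\exp\bigl((1+b_++o(1))L-\delta\phi(n)\bigr)<\frac12,\qquad n\notin W .
\end{equation}
For $n\in W$, we have $(1+|n|)^J=e^{o(L)}$ and $|u_{n+s}|\le\|u\|_\rho e^{\phi(n)+b_+L}$. Hence
\[
|z^a_n|\le\exp\bigl((B-1+B/\delta+o(1))L\bigr).
\]
So $z^a_n$ takes at most $\exp(2(B+B/\delta)L)$ values as $a$ varies. The set $W$ has at most $3(BL/(\delta b))^{1/\beta}$ elements.
Thus there are at most $\exp(C_0L^{1+1/\beta})$ different restrictions $z^a|_W$.

Since $J>C_0$, there are arrays $a\ne a'$ such that $z:=z^a-z^{a'}$ vanishes on $W$. Suppose that $z\ne0$. Among the integers $n$ with $z_n\ne0$, choose one with the least $\phi(n)$.
Then $n\notin W$, and $z$ vanishes on $I_n$. By \eqref{half}, $|z_n|=|\ell_n(z)|<1$. This is impossible for a non-zero Gaussian integer.
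Hence $z=0$. In other words, there are polynomials $R_s$ with coefficients in $\ZZ$, not all zero, such that
\begin{equation}\label{rec}
\sum_sR_s(n)u_{n+s}=0,\qquad n\in\ZZ .
\end{equation}

{\em Step 2: the two tails.} We use two classical facts. First, if a sequence satisfies a non-trivial linear recurrence with polynomial coefficients, then its generating function satisfies
a non-trivial linear differential equation with polynomial coefficients \cite[Theorem 1.5]{St}. Second, by the P\'olya--Carlson theorem
(\cite{Ca}; see also \cite[Chapter 11]{Re}), a power series in $\zeta$ with coefficients in $\ZZ$ that converges for $|\zeta|<1$ either has the unit circle as a natural boundary or equals
$P(\zeta)/(1-\zeta^M)^k$, for a polynomial $P$ and positive integers $M$ and $k$.

Consider the four series $\sum_{n\ge0}\Re(u_{\pm n})\zeta^n$ and $\sum_{n\ge0}\Im(u_{\pm n})\zeta^n$. They converge in the unit disc, since $\beta<1$.
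The polynomials in \eqref{rec} are real, so the first fact applies to each series. Hence each of them continues analytically through all but finitely many points of the unit circle.
By the second fact, all four have the form $P(\zeta)/(1-\zeta^M)^k$, and we may take the same $M$ and $k$ for them.
Consequently, the sequence $g:=(\sigma^M-1)^ku$ has finite support.

{\em Step 3: joining the tails.} By \eqref{shift}, $g\in\Seq$. Let $\widehat g(\theta):=\sum_ng_ne^{-in\theta}$. By Parseval's identity,
\[
\frac1{2\pi}\int_0^{2\pi}K_\nu(\theta)|\widehat g(\theta)|^2d\theta=\sum_nK_\nu[g]_n\,\overline{g_n},
\]
and this is bounded in $\nu$. By monotone convergence, $\exp(c_\xi|\theta-\xi|^{-q})|\widehat g(\theta)|^2$ is integrable near each $\xi\in\Omega_0$.
Since $\widehat g$ is a trigonometric polynomial, it must vanish identically. Thus $(\sigma^M-1)^ku=0$ on $\ZZ$, and $u$ has the form \eqref{qp}.

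Suppose that $P_j\ne0$, and let $\theta:=2\pi j/M$. A suitable polynomial in $\sigma$ maps $u$ to the sequence $(e^{in\theta})$, which therefore belongs to $\Seq$.
This means that $K_\nu(\theta)$ is bounded in $\nu$, so $\theta\notin\Omega$. $\Box$

\medskip
{\em Proof of Theorem \ref{ThQ}.} Let $b>\kappa$. Apply Lemma \ref{LemL} with $\kappa'\in(\kappa,b)$. Then $\sum_n\|w^{(n)}\|_\Seq<\infty$.
Enumerate $\ZZ$ as $k_1,k_2,\dots$ so that $\phi(k_j)$ is non-decreasing. The sequence $w^{(k_j)}$ equals $1$ at $k_j$ and vanishes at $k_1,\dots,k_{j-1}$.
Let $u$ be the sequence of values of $x$. We can successively choose $\gamma_j\in\C$ with $|\gamma_j|\le1$ such that
\[
u_{k_j}+\sum_{l\le j}\gamma_l\,w^{(k_l)}_{k_j}\in\ZZ[i].
\]
By \eqref{shift}, the series $w:=\sum_j\gamma_jw^{(k_j)}$ converges in the norm $\|\cdot\|_\rho$. Each filter $K_\nu$ is continuous in this norm, so
$\|w\|_\Seq\le\sum_n\|w^{(n)}\|_\Seq$. The terms with $l>j$ vanish at $k_j$. Hence $u+w$ takes values in $\ZZ[i]$. By Lemma \ref{LemS}, the digital signal with values $u+w$ satisfies (i).

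Let $b<\kappa$, and let $x$ and $\widetilde x$ be as in (ii). Then $2(\widetilde x-x)$ is a digital signal in $\X$, and its residues modulo $2$ determine $x$.
By Theorem \ref{ThM}(i), there are only countably many digital signals in $\X$. This proves (ii). $\Box$

\medskip
{\em Proof of Theorem \ref{ThM}(ii).} Apply Theorem \ref{ThQ}(i) to the clocked signal $x$ with values $-r_n/M$. The signal $M(\widetilde x-x)$ is digital, belongs to $\X$, and has the required residues. $\Box$

\medskip
{\em Proof of Corollary \ref{CorP}.} Take $b_+=b_-<\kappa$. Since $\rho(t)\le C(1+|t|)^{-\alpha}$, the class in question is contained in $\X$.
By Theorem \ref{ThM}(i), $u$ is a polynomial on each residue class modulo some $M$. These polynomials are $O((1+|n|)^\alpha)$, so their degrees are at most $\alpha$. $\Box$

\medskip
{\em Proof of Corollary \ref{CorR}.} Complex conjugation of a signal interchanges the degeneracy conditions at $\widehat\omega$ and $-\widehat\omega$.
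Hence, if $\widehat\omega\notin\{0,\pi\}$, we may add the point $-\widehat\omega$ to $\Omega_0$, with the same constant $c$, without changing the set of real signals in $\X$.
After this, $\kappa=\kappa_\R$ in all cases, and the first statement follows from Theorem \ref{ThM}(i).

In all cases, $K_\nu$ is now real and even on $\R$, so its Fourier coefficients are real. Hence $u\in\Seq$ implies $\Re u\in\Seq$.
By Lemma \ref{LemS}, the real parts of the signals from Theorem \ref{ThM}(ii), with $M=2$ and $r_n\in\{0,1\}$, belong to $\X$. They are distinct, which proves the second statement. $\Box$

\section{Concluding remarks and further research}

\begin{enumerate}
\item The case $b=\kappa$ is not settled here. It depends on terms of lower order than $N^\beta$, which our estimates do not track.
\item The results require $q>1$. For $q=1$, the prediction errors in the stationary setting decay like a power \cite[Theorem 8]{BSW}.
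This suggests that the transition then takes place among the polynomial weights of \cite{D24}. Our argument does not give a sharp exponent in this case, because it neglects powers of $N$.
\item The proof of Theorem \ref{ThM}(i) uses that the set of admissible values is an additive group. We do not know how to describe the clocked signals in $\X$ with $b<\kappa$
whose values lie in an arbitrary unbounded uniformly discrete set.
\item The quantizer in Theorem \ref{ThQ}(i) works outwards from the origin and is not causal. We do not know whether a causal quantizer can reach the same threshold.
\end{enumerate}

\end{document}
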